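# Calibrated Policy Gradient for Offline Contextual Bandits: Distributional Shift at an Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy gradient has to evaluate many adaptively chosen policies on one logged dataset. Yang et al. (2023) bound the squared gradient norm of their algorithm, DROPO, by $O(1/T)$ plus a statistical error. That error is the density ratio bound $W$ times the sum of a bias floor, the complexity of a reward class, and an $O(N^{-1/2})$ term. Here $T$ is the number of iterations and $N$ is the number of logged samples. We replace their regression step by an online calibration step. The resulting polynomial-time algorithm has statistical error $O(W\log^2N/N)$ once $N\gtrsim W\log^3N$. The bound has no floor, no reward class and no dependence on dimension, and it is optimal up to the factor $\log^2N$. We then remove the context simulator that DROPO assumes. From the log alone, an $\epsilon$-stationary point can be found with $O(\epsilon^{-4})+\widetilde O(W\epsilon^{-2})$ samples, or with $O(\epsilon^{-3})+\widetilde O(W\epsilon^{-2})$ samples for Lipschitz score functions. The leading terms are the on-policy rates, which importance sampling guarantees multiply by $W$.

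## 1 INTRODUCTION

Contextual bandits model decisions such as choosing an article for a reader or a treatment for a patient. When experiments are costly, a policy must be learned from the records of an earlier logging policy. Policy gradient is attractive for this task because it applies to any differentiable policy class, including classes with more parameters than there are records.

Two difficulties arise. First, the learning policy may choose an action up to $W$ times more often than the logging policy did. Second, every iterate depends on the data used so far, so reusing these data can overfit. Importance sampling with fresh samples handles both difficulties, but it multiplies the whole sample complexity by $W$. A fitted reward model can be reused freely, but its guarantees require the model class to be both accurate and small.

This leads to the question we study: *without any assumption on the form of the reward, how many more samples does offline policy gradient need than on-policy policy gradient?*

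We show that an additive $\widetilde O(W/\epsilon^2)$ samples suffice. Up to logarithms, this is the cost of estimating a single off-policy gradient to accuracy $\epsilon$. Our algorithm, calibrated offline policy optimization (CAPO), runs on-policy gradient ascent in a learned reward model. The model need not be close to the true reward. It only has to match the moments that the optimizer asks for.

Our starting point is Theorem 4.6 of Yang et al. (2023). Suppose that scores are bounded by $G$, density ratios are bounded by $W$, and the value $V$ is $L$-smooth with initial gap $\Delta$. Their theorem gives

$$
\mathbb E\|\nabla V(\hat\theta)\|^2\le \frac{16L\Delta}{T}+3G^2W\left[c_0+4M\hat{\mathfrak R}_S(\mathcal F)+3M^2\sqrt{\frac{\log(2/\delta)}{2N}}\right]. \tag{1.1}
$$

Here $\mathcal F$ is a reward class with range $M$ and empirical Rademacher complexity $\hat{\mathfrak R}_S(\mathcal F)$. The constant $c_0>0$ collects a predictive variance and a moment tolerance, and it does not decrease with $N$.

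Our contributions are the following.

- We give a calibration procedure for arbitrarily many adaptive, vector-valued queries (Theorem 4.1). Its error scales with the second moment of the queries rather than their range, and it needs no knowledge of the context distribution.
- In the setting of (1.1), CAPO replaces the entire bracket by $O(\log^2N/N)$ (Theorem 4.5). A lower bound matches this up to $\log^2N$ (Theorem 5.1).
- When contexts cannot be simulated, we obtain the on-policy sample complexities plus the additive term $\widetilde O(G^2W/\epsilon^2)$ (Theorems 4.8 and 4.10).

**Table 1:** Logged samples that give $\mathbb E\|\nabla V(\hat\theta)\|\le\epsilon$ for small $\epsilon$, up to constants. Rows marked † assume Lipschitz scores, with $\bar L$ as in Assumption 4.9.

| Method | Context simulator | Reward class | Logged samples |
|---|---|---|---|
| DROPO | yes | yes | no guarantee below the floor |
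| Least squares, then gradient ascent | yes | finite, contains $r$ | $G^2W\log\lvert\mathcal F\rvert/\epsilon^2$ |
| Importance sampling with SGD | no | no | $W\cdot G^2L\Delta/\epsilon^4$ |
| Importance sampling with SPIDER† | no | no | $W\cdot G\bar L/\epsilon^3$ |
| **Theorem 4.5** | yes | no | $\widetilde O(G^2W/\epsilon^2)$ |
| **Theorem 4.8** | no | no | $G^2L\Delta/\epsilon^4+\widetilde O(G^2W/\epsilon^2)$ |
| **Theorem 4.10**† | no | no | $G\bar L/\epsilon^3+\widetilde O(G^2W/\epsilon^2)$ |

## 2 RELATED WORK

**Policy Gradient from Logged Data** The standard estimators are the direct method, inverse propensity scoring (IPS), and their doubly robust combination (Dudík et al., 2011). DROPO is a direct method whose reward model matches the moments of a user-chosen feature map. Kallus and Uehara (2020) construct efficient off-policy gradient estimators and obtain stationarity with a statistical error of order $1/N$ up to logarithms. Their bound is uniform over the parameter set and grows with its dimension. Ni et al. (2022) analyze fitted gradient estimators that rely on a function class. Dimension-free guarantees follow by giving IPS gradients to SGD (Ghadimi and Lan, 2013) or SPIDER (Fang et al., 2018). IPS multiplies the bounds on the variance and on the squared mean-square smoothness constant by $W$, which gives the two importance sampling rows of Table 1.

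**On-Policy Rates** On-policy methods reach an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples, or with $O(\epsilon^{-3})$ samples under variance reduction. These rates are optimal in oracle models (Arjevani et al., 2023; Paczolay et al., 2026). The optimizer in our Theorem 4.10 is not new. It combines recursive momentum (Cutkosky and Orabona, 2019), normalized steps (Fang et al., 2018), and sampling from a mixture of consecutive policies (Paczolay et al., 2026; Cesani et al., 2026).

**Calibrated Models** A critic gives exact policy gradients if its residual is orthogonal to the score (Sutton et al., 1999). Enforcing such conditions by successive corrections is the method behind private multiplicative weights (Hardt and Rothblum, 2010) and multicalibration (Hébert-Johnson et al., 2018). Prediction-powered optimization also imputes labels (see Sfyraki and Wang, 2026), with gains that depend on the quality of a given predictor.

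**Adaptive Data Analysis** Adding noise to answers allows a dataset to be reused (Dwork et al., 2015; Bassily et al., 2016). The closest work in technique is by Gribelyuk et al. (2026), who answer $k$ adaptive $[0,1]$-valued queries to accuracy $\alpha$ with $\widetilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. We use two ideas that are due to them. One is a hierarchy of data blocks that correct each other at geometrically decreasing rates. The other is to compare learned sample weights with inverse likelihood ratios.

Their theorem does not give our bounds. It depends on the range of the queries, so for importance-weighted gradients it costs $W^2/\epsilon^2$, and querying coordinates adds a dependence on dimension. Our new step divides each correction between the sample weights and the reward model, according to how heavily each context-action pair has been queried. Tracking this usage is in the spirit of individual privacy filters (Feldman and Zrnic, 2021). The division yields the linear dependence on $W$.

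## 3 PROBLEM SETUP

A logged sample is $z=(u,y)$ with $u=(x,a)$. The context is $x\sim P_x$, the action is $a\sim\beta(\cdot|x)$, and the reward $y\in[0,1]$ has conditional mean $r(u)$. The function $r$ is arbitrary and measurable. As in Yang et al. (2023), the logging policy $\beta$ is known. We write $P$ for the law of $z$ and $Pg$ for the integral of $g$ under $P$. The log $\mathcal D_{\log}$ consists of $N\ge2$ independent samples.

Policies $\pi_\theta(a|x)$, $\theta\in\mathbb R^d$, are positive densities that are continuously differentiable in $\theta$. With the score $s_\theta=\nabla_\theta\log\pi_\theta$, the value and its gradient are

$$
V(\theta)=\mathbb E_{\pi_\theta}[r],\qquad \nabla V(\theta)=\mathbb E_{\pi_\theta}[s_\theta r],
$$

where $\mathbb E_\mu$ averages over $x\sim P_x$ and $a\sim\mu(\cdot|x)$. Let $\Delta>0$ bound $\sup_\theta V(\theta)-V(\theta_1)$ from above. The choice $\Delta=1$ is always valid. Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences.

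**Access to contexts** Yang et al. (2023, Section 4.1) simulate reward-free context-action pairs from $P_x$ and the current policy. We make the same assumption until Section 4.4, where we remove it.

## 4 CALIBRATED POLICY OPTIMIZATION

We describe the gradient estimator, then the reward model, and then the convergence guarantees.

### 4.1 Calibrated Policy Gradient Estimator

Given a reward model $f$ with values in $[0,1]$, we simulate pairs $u_1,\dots,u_B$ from $\pi_\theta$ and use

$$
\hat g=\frac1B\sum_{b=1}^B s_\theta(u_b)f(u_b). \tag{4.1}
$$

The variance of this estimator does not involve $W$. Its bias is $\mathbb E_{\pi_\theta}[s_\theta(f-r)]$.

To express such a bias under the logging distribution, fix $W\ge1$. For a policy $\mu$ and a vector-valued function $\phi$ with $\|\phi\|\le1$, define

$$
\Psi[\mu,\phi]=\frac{\min\{\mu/\beta,W\}}{\sqrt W}\,\phi,\qquad 
m_W(\mu)=\mathbb E_{x\sim P_x}\int\big(\mu(a|x)-W\beta(a|x)\big)_+\,da,
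$$

where the minimum is $W$ if $\beta=0$. The quantity $m_W(\mu)$ is the mass of $\mu$ that the logging policy does not cover at level $W$. Since $P\min\{\mu/\beta,W\}\le1$, the function $\Psi=\Psi[\mu,\phi]$ satisfies

$$
P\|\Psi\|^2\le1,\qquad \|\Psi\|\le\sqrt W,\qquad
\big\|\mathbb E_\mu[\phi(r-f)]\big\|\le\sqrt W\,\big\|P[\Psi(r-f)]\big\|+m_W(\mu). \tag{4.2}
$$

It therefore suffices to keep $P[\Psi(r-f)]$ small along the queries that the optimizer makes.

### 4.2 Online Calibration of the Reward Model

Calibration runs for $K\ge N$ rounds with the parameters

$$
J=\lceil3\log_2N\rceil,\quad n=\lfloor N/J\rfloor,\quad \lambda=8J,\quad 
\kappa^2=\frac{n}{64\lambda^2},\quad \ell=\frac n{500\lambda},\quad p_j=\frac{2^{-j}\ell}{K},\quad\gamma=\frac1{27}.
$$

We have not optimized the constants. Note that $\kappa^2\ge W$ whenever $N\ge CW\log^3N$.

A query $\Psi:\mathcal X\times\mathcal A\to\mathbb R^d$ is *admissible* if $P\|\Psi\|^2\le1$ and $\sup_u\|\Psi(u)\|\le\kappa$. We take disjoint blocks $S_1,\dots,S_J$ of $n$ logged samples each, and set $S_0=\emptyset$.

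---

**Algorithm 1** Online Reward Calibration

Initialize $f_1\equiv1/2$, $U_0\equiv0$, and $w_{1,i}=1$ for every sample $i$. In round $k=1,\dots,K$, receive an admissible query $\Psi_k$ and do the following.

1. Set $U_k=U_{k-1}+\|\Psi_k\|^2/K$ and $\Lambda_k=\max\{1,U_k\}$. Define the masks $\chi_{k,0}\equiv0$ and $\chi_{k,j}=\mathbf 1\{U_k\le2^j\}$ for $1\le j\le J$.

2. With $q_k(z)=\Psi_k(u)(y-f_k(u))$, set
$$A_{k,j}=\frac1n\sum_{i\in S_j}w_{k,i}\,\chi_{k,j}(u_i)\,q_k(z_i),\qquad 0\le j\le J.$$

3. Draw a level $j_k$, equal to $j$ with probability $p_j$ for $0\le j<J$. With the remaining probability, set $j_k=\bot$ and end the round with $f$ and $w$ unchanged.

4. If $j_k=j$, draw $\omega_k\sim\mathcal N(0,I_d)$ and $\xi_k\sim\mathcal N(0,1)$, and set
$$Y_k=\langle\omega_k,A_{k,j+1}-A_{k,j}\rangle+\xi_k/\sqrt n.$$

5. Update the weights in block $j$, leaving all others unchanged, and update the model:
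$$w_{k+1,i}=\mathrm{clip}_{[0,2]}\big(w_{k,i}+\gamma Y_k\,\chi_{k,j}(u_i)\langle\omega_k,q_k(z_i)\rangle\big),\qquad i\in S_j,$$
$$f_{k+1}=\mathrm{clip}_{[0,1]}\Big(f_k+\gamma Y_k\,(1-\chi_{k,j})\frac{2^j}{\Lambda_k}\langle\omega_k,\Psi_k\rangle\Big).$$

---

The *transcript* $\mathcal H_k$ lists $(j_s,\omega_s,Y_s)$ for $s\le k$, with $\omega_s=0$ and $Y_s=0$ when $j_s=\bot$. An *analyst* chooses $\Psi_k$ as a function of $\mathcal H_{k-1}$ and of its own randomness, which is independent of the log and of the algorithm's random draws. In particular, the analyst can compute $f_k$ before choosing $\Psi_k$.

**Theorem 4.1.** *Suppose $\kappa\ge1$ and $K\ge N$. For every $P$, every $d$, and every analyst whose queries are always admissible,*

$$
\frac1K\sum_{k=1}^K\mathbb E\big\|P[\Psi_k(r-f_k)]\big\|^2\le\Gamma_N:=\frac{C_1\log^2N}{N},
$$

*where $C_1\ge3$ is an absolute constant.*

The proof is in Appendix A.1.

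**Role of the masks** Block $j$ is consulted about $2^{-j}\ell$ times, and it stops using a point once the usage $U_k$ of that point exceeds $2^j$. The two factors cancel, so no sample has much influence on the transcript, even if its importance weights are large. Points excluded by the mask receive the correction through the reward model instead. They have probability at most $2^{-j}$, so infrequent corrections are enough for them.

---

**Algorithm 2** Calibrated Offline Policy Optimization (CAPO)

Set $R=\lceil N/T\rceil$ and start Algorithm 1 with $K=RT$. For $t=1,\dots,T$:

1. Submit $\Psi[\pi_{\theta_t},s_{\theta_t}/G]$ for $R$ consecutive rounds. Let $\bar f_t$ be the average of the models $f_k$ over these rounds.
2. Compute $\hat g_t$ by (4.1) at $\theta_t$, using $\bar f_t$ and $B$ fresh simulated pairs.
3. Set $\theta_{t+1}=\theta_t+\hat g_t/L$.

**Output:** $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$.

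---

**Computation** The model is evaluated at any point by replaying the stored updates. Algorithm 2 therefore uses $O((N+T)(N+TB))$ evaluations of policies and scores, each with $O(d)$ further arithmetic.

### 4.3 Convergence Analysis

We use the two assumptions of Yang et al. (2023).

**Assumption 4.2.** *For all $\theta$ and $u$, $\|s_\theta(u)\|\le G$.*

**Assumption 4.3.** *The iterates satisfy $\pi_{\theta_t}(a|x)\le W\beta(a|x)$ for all $t\le T$, $x$ and $a$.*

The next two theorems also hold without Assumption 4.3, in terms of the uncovered mass

$$
\mathcal M_W=\frac1T\sum_{t=1}^T\mathbb E\big[m_W(\pi_{\theta_t})^2\big].
$$

Under Assumption 4.3, $\mathcal M_W=0$. We first bound the error of the gradient estimator. All expectations include the randomness of the log.

**Theorem 4.4.** *Suppose Assumption 4.2 holds and $\kappa^2\ge W$. Then Algorithm 2 satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\hat g_t-\nabla V(\theta_t)\|^2\le\frac{G^2}B+2G^2W\Gamma_N+2G^2\mathcal M_W.
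$$

Convergence follows from this bound.

**Theorem 4.5.** *If in addition $V$ is $L$-smooth, then*

$$
\mathbb E\|\nabla V(\hat\theta)\|^2\le\frac{2L\Delta}T+\frac{G^2}B+2G^2W\Gamma_N+2G^2\mathcal M_W.
$$

*In particular, under Assumption 4.3 and with $B=N$,*

$$
\mathbb E\|\nabla V(\hat\theta)\|^2\le\frac{2L\Delta}T+\frac{CG^2W\log^2N}{N}. \tag{4.3}
$$

Repetition and validation give a high-probability version.

**Corollary 4.6.** *Suppose Assumptions 4.2 and 4.3 hold, $V$ is $L$-smooth, and $N\ge CW\log^3N\log(2/\delta)$. From $O(\log(2/\delta))$ runs of Algorithm 2 on disjoint parts of the log, one can select $\hat\theta$ such that, with probability at least $1-\delta$,*

$$
\|\nabla V(\hat\theta)\|^2\le C\Big(\frac{L\Delta}T+\frac{G^2W\log^2N\,\log(2/\delta)}N\Big).
$$

These three results are proved in Appendix A.2.

**Remark 4.7.** Compared with (1.1), the bound (4.3) removes the floor and the reward class, and it improves $N^{-1/2}$ to $\log^2N/N$. Its statistical term does not grow with $T$ or $d$.

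The condition $\kappa^2\ge W$ affects only one logarithm. If it fails, the trivial bound $\|\nabla V\|^2\le G^2$ is already $O(G^2W\log^3N/N)$.

### 4.4 Refinement without a Context Simulator

Algorithm 1 never samples from $P_x$. Fresh contexts enter only through (4.1), whose variance is free of $W$. Suppose now that the only data are $2N$ logged samples. We calibrate on the first half and use the contexts of the second half as the fresh contexts. Actions for these contexts are drawn by the learner, and no new rewards are observed.

**Theorem 4.8.** *Suppose Assumptions 4.2 and 4.3 hold, $V$ is $L$-smooth, and $\kappa^2\ge W$. Take $B=\min\{N,\lceil G\sqrt{N/(L\Delta)}\rceil\}$ and $T=\lfloor N/B\rfloor$. Then Algorithm 2 uses only the $2N$ logged samples and satisfies*

$$
\mathbb E\|\nabla V(\hat\theta)\|^2\le9G\sqrt{\frac{L\Delta}N}+3G^2W\Gamma_N.
$$

The first term can be improved under the usual condition for variance reduction.

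**Assumption 4.9.** *For all $\theta,\theta'$ and $u$, $\|s_\theta(u)-s_{\theta'}(u)\|\le G'\|\theta-\theta'\|$. We write $\bar L=G^2+G'$.*

---

**Algorithm 3** CAPO with Variance Reduction

Set $\alpha=\min\{1,(\bar L/(G^2N))^{2/3}\}$, $\eta=\alpha G/\bar L$, $\theta_0=\theta_1$ and $g_0=0$. Start Algorithm 1 with $K=N$. For $t=1,\dots,T$, where $T=N$:

1. Define
$$\mu_t=\frac{\pi_{\theta_t}+\pi_{\theta_{t-1}}}2,\qquad \phi_t=\frac{\nabla\pi_{\theta_t}-(1-\alpha)\nabla\pi_{\theta_{t-1}}}{3\alpha G\,\mu_t},$$
and submit $\Psi[\mu_t,\phi_t]$.
2. Take a fresh context $x$, draw $a\sim\mu_t(\cdot|x)$, and set $g_t=(1-\alpha)g_{t-1}+3\alpha G\,\phi_t(x,a)f_t(x,a)$.
3. Set $\theta_{t+1}=\theta_t+\eta g_t/\|g_t\|$, with no move if $g_t=0$.

**Output:** $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$.

---

**Theorem 4.10.** *Suppose Assumptions 4.2, 4.3 and 4.9 hold and $\kappa^2\ge W$. Then Algorithm 3 uses only the $2N$ logged samples and satisfies*

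$$
\mathbb E\|\nabla V(\hat\theta)\|\le10\Big(\frac{G\bar L}N\Big)^{1/3}+6G\sqrt{W\Gamma_N}.
$$

Both theorems are proved in Appendix A.3.

**Remark 4.11.** The leading terms contain neither $W$ nor logarithms. For fixed smoothness constants, Theorem 4.8 attains the on-policy rate whenever $W\lesssim N^{1/2}/\log^2N$. Theorem 4.10 does so whenever $W\lesssim N^{1/3}/\log^2N$.

## 5 LOWER BOUND

The additive term is necessary up to logarithms, even if the context distribution is known.

**Theorem 5.1.** *Let $G>0$, $W\ge2$ and $N\ge1$. There are a single-context problem, a logging policy and a one-parameter policy class that satisfy Assumptions 4.2, 4.3 and 4.9 for all $\theta$, with $G'=2G^2$, and have the following property. For every algorithm that uses $N$ logged samples, there is a reward distribution under which, with probability at least $3/8$,*

$$
\|\nabla V(\hat\theta)\|\ge\frac G{100}\min\big\{1,\sqrt{W/N}\big\}.
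$$

The proof, in Appendix A.4, is a standard two-point argument.

## 6 CONCLUSION AND FUTURE WORK

We showed that calibrating a reward model along the optimization path makes the cost of distributional shift additive. With simulated contexts, the minimax squared gradient norm is $G^2W/N$ up to logarithms, in every dimension and for arbitrary bounded rewards. Without them, this term is added to the on-policy rates.

Our guarantees concern CAPO, and we make no new claim about DROPO itself. We do not know whether the factor $\log^2N$ can be removed. Other open directions are unknown logging policies, Markov decision processes, and a version with constants small enough for practical use.

## A THEORETICAL ANALYSIS

### A.1 Calibration of the Reward Model

We prove Theorem 4.1. By conditioning on its randomness, we may take the analyst to be deterministic. Write $\mathcal H=\mathcal H_K$ and $\delta_0=e^{-\lambda/2}=e^{-4J}$. We have $2^J\ge N^3$, and $\kappa\ge1$ implies $\ell\ge1$.

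Three facts follow from the construction.

- The functions $\Psi_k,f_k,U_k,\chi_{k,j}$ and $q_k$ are determined by $\mathcal H_{k-1}$. For $i\in S_j$ we have $w_{k,i}=w_k^j(z_i)$, where the function $w_k^j$ is also determined by $\mathcal H_{k-1}$.
- We have $PU_K\le1$ and $U_K\le\kappa^2\le2^J$. Hence $\chi_{k,J}\equiv1$. The weights in $S_J$ always equal $1$.
- Since $U_k$ is nondecreasing and includes the current query, for every $u$,

$$
\sum_{k=1}^K\chi_{k,j}(u)\|\Psi_k(u)\|^2\le K\min\{2^j,U_K(u)\}. \tag{A.1}
$$

Fix $1\le j\le J$ and $i\in S_j$. Let $z_{-i}$ denote the other samples, and let $z'=(u',y')\sim P$ be independent of everything else. Let $Q_z$ be the law of $\mathcal H$ given $z_{-i}$ and $z_i=z$. The Gaussian noise makes these laws mutually absolutely continuous, so we can define

$$
\rho=\frac{dQ_{z'}}{dQ_{z_i}}(\mathcal H).
$$

Multiplying by $\rho$ changes $Q_{z_i}$ into $Q_{z'}$, and $z_i,z'$ are exchangeable. Hence, whenever either side is defined,

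$$
\mathbb E\big[\rho\,F(\mathcal H,z_{-i},z_i,z')\big]=\mathbb E\big[F(\mathcal H,z_{-i},z',z_i)\big]. \tag{A.2}
$$

Exchanging $z_i$ and $z'$ replaces $\rho$ by $1/\rho$.

The first lemma shows that $\rho$ is close to $1$. Its proof is a moment calculation of the kind used for concentrated differential privacy (Bun and Steinke, 2016).

**Lemma A.1.** *The following hold.*

*(a) $\Pr(\rho<1/2)\le\delta_0$.*

*(b) If $0\le F\le b$, then $\mathbb EF(\mathcal H,z_{-i},z_i)\le2\,\mathbb EF(\mathcal H,z_{-i},z')+b\delta_0$.*

*(c) $\mathbb E(\min\{\rho,2\}-1)^2\le192\cdot2^{-j}\ell/n$.*

*Proof.* Condition on all samples and on $z'$. Put $v_k=w_k^j\chi_{k,j}q_k$ and $e_k=\|v_k(z_i)-v_k(z')\|^2/n$. Then $e_k$ is determined by $\mathcal H_{k-1}$, and

$$
e_k\le\frac8n\Big(\chi_{k,j}(u_i)\|\Psi_k(u_i)\|^2+\chi_{k,j}(u')\|\Psi_k(u')\|^2\Big)\le\frac{16\kappa^2}n=\frac1{4\lambda^2}. \tag{A.3}
$$

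Given $\mathcal H_{k-1}$, sample $i$ affects the law of round $k$ only through the mean of $Y_k$, and only if $j_k\in\{j-1,j\}$. This event has probability at most $3p_j$. Comparing Gaussian densities gives

$$
-\log\rho=\sum_kX_k,\qquad X_k=b_k\xi_k+b_k^2/2,
$$

where $b_k=\pm\langle\omega_k,v_k(z_i)-v_k(z')\rangle/\sqrt n$ on that event, and $X_k=0$ otherwise. Given $\mathcal H_{k-1}$ and such a level $j_k$, we have $b_k\sim\mathcal N(0,e_k)$, independently of $\xi_k$.

(a) Integrating $e^{\lambda X_k}$ over $\xi_k$ gives $e^{(\lambda^2+\lambda)b_k^2/2}\le e^{\lambda^2b_k^2}$. Integrating this over $b_k$ gives $(1-2\lambda^2e_k)^{-1/2}$, which is at most $1+2\lambda^2e_k$ because $\lambda^2e_k\le1/4$. Therefore

$$
\mathbb E[e^{\lambda X_k}\mid\mathcal H_{k-1}]\le\exp(6p_j\lambda^2e_k).
$$

It follows that $\exp\sum_{s\le k}(\lambda X_s-6p_j\lambda^2e_s)$ is a supermartingale. By (A.1) and (A.3), $\sum_ke_k\le16\cdot2^jK/n$ on every transcript. Thus

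$$
\mathbb E\rho^{-\lambda}\le\exp(96\lambda^2\ell/n)=e^{0.192\lambda}.
$$

Markov's inequality gives $\Pr(\rho<1/2)\le e^{(0.192-\log2)\lambda}\le\delta_0$.

(b) Use $F\le2\rho F+b\mathbf 1\{\rho<1/2\}$, and then (A.2) and part (a).

(c) Now average over the samples as well. By (A.1) and (A.3),

$$
\mathbb E[-\log\rho]\le\frac{3p_j}2\,\mathbb E\sum_ke_k\le\frac{12\cdot2^{-j}\ell}n\,\mathbb E\big[\min\{2^j,U_K(u_i)\}+\min\{2^j,U_K(u')\}\big].
$$

The second minimum has mean at most $1$. By (b), the first has mean at most $2+2^j\delta_0\le3$. So $\mathbb E[-\log\rho]\le48\cdot2^{-j}\ell/n$. To conclude, use $\mathbb E\rho=1$ and the elementary inequality $(\min\{t,2\}-1)^2\le4(t-1-\log t)$ for $t>0$. ∎

Next we show that the analyst cannot inflate the empirical second moment of a query. Let

$$
Z_{k,j}=\frac1n\sum_{i\in S_j}\|\Psi_k(u_i)\|^2,\qquad Z_{k,0}=0.
$$

**Lemma A.2.** *For all $k$ and $j$, $\Pr(Z_{k,j}>8)\le N\delta_0$.*

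*Proof.* Let $j\ge1$, $Z=Z_{k,j}$ and $\varphi(t)=\exp(\lambda\min\{t,8\})$. For $i\in S_j$, the variable $Z_{-i}=Z-\|\Psi_k(u_i)\|^2/n$ is a function of $(\mathcal H,z_{-i})$. Since $e^{\lambda\kappa^2/n}\le2$,

$$
\varphi(Z_{-i})\le\varphi(Z)\le2\varphi(Z_{-i}).
$$

Apply Lemma A.1(b) to $F=\|\Psi_k(u)\|^2\varphi(Z_{-i})$, which is at most $\kappa^2e^{8\lambda}$. Using $P\|\Psi_k\|^2\le1$ and averaging over $i$, we obtain

$$
\mathbb E[Z\varphi(Z)]\le4\,\mathbb E\varphi(Z)+2\kappa^2e^{8\lambda}\delta_0.
$$

On the other hand, $(Z-4)\varphi(Z)\ge4e^{8\lambda}\mathbf 1\{Z>8\}-4e^{4\lambda}$. Hence $\Pr(Z>8)\le e^{-4\lambda}+\kappa^2\delta_0/2\le N\delta_0$. ∎

*Proof of Theorem 4.1.* For $0\le j<J$, write

$$
\tau_k=Pq_k=P[\Psi_k(r-f_k)],\qquad D_{k,j}=A_{k,j+1}-A_{k,j},\qquad I_{k,j}=\mathbf 1\{j_k=j\}.
$$

Note that $\|D_{k,j}\|\le4\kappa$. Given the samples, $\mathcal H_{k-1}$ and $j_k=j$, Gaussian moment identities give, for any fixed vector $v$,

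$$
\mathbb E[Y_k\langle\omega_k,v\rangle]=\langle D_{k,j},v\rangle,\qquad
\mathbb E[Y_k^2\langle\omega_k,v\rangle^2]\le\big(3\|D_{k,j}\|^2+1/n\big)\|v\|^2. \tag{A.4}
$$

Steps 1 and 2 are online gradient descent calculations (Zinkevich, 2003), the first in a growing norm (Duchi et al., 2011).

**Step 1: the reward model.** Suppose $j_k=j$. Clipping cannot increase the distance to $r$, and $(1-\chi_{k,j})2^j/\Lambda_k\le1$. Hence, pointwise,

$$
\Lambda_k(f_{k+1}-r)^2\le\Lambda_k(f_k-r)^2-2\gamma2^jY_k(1-\chi_{k,j})\langle\omega_k,\Psi_k\rangle(r-f_k)+\gamma^22^jY_k^2\langle\omega_k,\Psi_k\rangle^2.
$$

Since $\Lambda_k$ is nondecreasing and $(f_k-r)^2\le1$, summation by parts gives

$$
\sum_k\Lambda_k\big[(f_k-r)^2-(f_{k+1}-r)^2\big]\le\Lambda_K.
$$

Integrating under $P$ and using $P\Lambda_K\le2$, we find

$$
\sum_{k,j}2^jI_{k,j}Y_k\big\langle\omega_k,P[(1-\chi_{k,j})q_k]\big\rangle\le\frac1\gamma+\frac\gamma2\sum_{k,j}2^jI_{k,j}Y_k^2\,P\langle\omega_k,\Psi_k\rangle^2. \tag{A.5}
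$$

**Step 2: the sample weights.** Fix $1\le j<J$ and $i\in S_j$. Define

$$
h_k(z)=I_{k,j}Y_k\,\chi_{k,j}(u)\langle\omega_k,q_k(z)\rangle,\qquad h=\sum_kh_k.
$$

These functions are determined by the transcript. The update is $w_{k+1,i}=\mathrm{clip}_{[0,2]}(w_{k,i}+\gamma h_k(z_i))$. Expanding $(w_{k+1,i}-w^*)^2$ and summing over $k$ shows that, simultaneously for all $w^*\in[0,2]$,

$$
w^*h(z_i)-\sum_kw_{k,i}h_k(z_i)\le\frac{(w^*-1)^2}{2\gamma}+\frac\gamma2\sum_kh_k(z_i)^2. \tag{A.6}
$$

Choose $w^*=\min\{\rho,2\}=\rho\,[1-(1-2/\rho)_+]$. By (A.2), the Cauchy–Schwarz inequality and Lemma A.1(a),

$$
\mathbb E[w^*h(z_i)]=\mathbb Eh(z')-\mathbb E\big[(1-2\rho)_+h(z')\big]\ge\mathbb E[Ph]-\sqrt{\delta_0\,\mathbb Eh(z')^2}.
$$

To bound the last moment, condition on the entire sequence of levels. This sequence is independent of the samples and the Gaussian draws. By (A.4) and $P\|q_k\|^2\le1$, each term $h_k(z')$ with $j_k=j$ has conditional second moment at most $49\kappa^2$. The number of such terms is binomial with mean at most $\ell$, so its second moment is at most $\ell+\ell^2\le4\ell^2$. Minkowski's inequality gives $\mathbb Eh(z')^2\le(14\kappa\ell)^2$.

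Take expectations in (A.6), apply Lemma A.1(c), and average over $i\in S_j$:

$$
\begin{aligned}
\mathbb E\sum_kI_{k,j}Y_k\big\langle\omega_k,P[\chi_{k,j}q_k]-A_{k,j}\big\rangle
\le{}&\frac{96\cdot2^{-j}\ell}{\gamma n}+14\kappa\ell\sqrt{\delta_0}\\
&+\frac\gamma2\,\mathbb E\sum_kI_{k,j}Y_k^2\,\frac1n\sum_{i\in S_j}\langle\omega_k,\Psi_k(u_i)\rangle^2.
\end{aligned} \tag{A.7}
$$

For $j=0$, the left side is zero.

**Step 3: combining the levels.** Multiply (A.7) by $2^j$, sum over $1\le j<J$, and add the expectation of (A.5). The masked and unmasked parts add up to $\tau_k$. We now use (A.4), the identity $2^jp_j=\ell/K$, and the bound $2^J\kappa\sqrt{\delta_0}\le\kappa/N^3\le1/n$. This gives

$$
\frac\ell K\sum_{k,j}\mathbb E\langle D_{k,j},\tau_k-A_{k,j}\rangle
\le\frac1\gamma+\frac{96J\ell}{\gamma n}+\frac{14\ell}n+\frac{\gamma\ell}{2K}\sum_{k,j}\mathbb E\Big[\big(3\|D_{k,j}\|^2+1/n\big)(1+Z_{k,j})\Big].
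$$

By Lemma A.2 and $Z_{k,j}\le\kappa^2$, each expectation on the right is at most

$$
27\,\mathbb E\|D_{k,j}\|^2+9/n+49\kappa^4N\delta_0\le27\,\mathbb E\|D_{k,j}\|^2+10/n.
$$

On the left, the sum over levels telescopes. Since $A_{k,0}=0$,

$$
2\sum_{j=0}^{J-1}\langle D_{k,j},\tau_k-A_{k,j}\rangle=\|\tau_k\|^2-\|\tau_k-A_{k,J}\|^2+\sum_{j=0}^{J-1}\|D_{k,j}\|^2.
$$

Multiply the inequality by $2/\ell$. Because $27\gamma=1$, the terms $\|D_{k,j}\|^2$ cancel, and we are left with

$$
\frac1K\sum_k\mathbb E\|\tau_k\|^2\le\frac1K\sum_k\mathbb E\|\tau_k-A_{k,J}\|^2+\frac2{\gamma\ell}+\frac{192J}{\gamma n}+\frac{28+10\gamma J}n. \tag{A.8}
$$

**Step 4: the last block.** The probability that level $J-1$ is ever drawn is at most $Kp_{J-1}\le2\ell/N^3$. Given any level sequence that avoids $J-1$, the transcript is independent of the samples in $S_J$. In that case $A_{k,J}$ is an ordinary sample mean of $q_k$, with mean squared error at most $1/n$. In all cases $\|\tau_k-A_{k,J}\|^2\le4\kappa^2$. Hence

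$$
\mathbb E\|\tau_k-A_{k,J}\|^2\le\frac1n+\frac{8\kappa^2\ell}{N^3}\le\frac2n.
$$

Finally, $1/\ell=4000J/n$ and $n\ge N/(2J)$. The right side of (A.8) is therefore at most $CJ/n\le C_1\log^2N/N$. ∎

### A.2 Convergence of Policy Optimization

*Proof of Theorem 4.4.* By (4.2) and $\kappa^2\ge W$, every query that Algorithm 2 can make is admissible. The simulated contexts and the random seeds for actions are independent of the calibration data. Algorithm 2 is thus an analyst in the sense of Theorem 4.1.

Let $\Psi^{(t)}$ be the query of iteration $t$. Jensen's inequality over its $R$ rounds and Theorem 4.1 give

$$
\frac1T\sum_t\mathbb E\big\|P[\Psi^{(t)}(r-\bar f_t)]\big\|^2\le\Gamma_N.
$$

Condition on everything before the $B$ pairs of iteration $t$ are drawn. Then $\hat g_t$ has mean $\mathbb E_{\pi_{\theta_t}}[s_{\theta_t}\bar f_t]$ and total variance at most $G^2/B$. By (4.2), its squared bias is at most

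$$
2G^2W\big\|P[\Psi^{(t)}(r-\bar f_t)]\big\|^2+2G^2m_W(\pi_{\theta_t})^2.
$$

Add the variance, take expectations, and average over $t$. ∎

*Proof of Theorem 4.5.* By smoothness,

$$
V(\theta_{t+1})-V(\theta_t)\ge\frac1L\langle\nabla V(\theta_t),\hat g_t\rangle-\frac{\|\hat g_t\|^2}{2L}=\frac{\|\nabla V(\theta_t)\|^2-\|\hat g_t-\nabla V(\theta_t)\|^2}{2L}.
$$

Sum over $t$, use $V(\theta_{T+1})-V(\theta_1)\le\Delta$, and apply Theorem 4.4. ∎

*Proof of Corollary 4.6.* We use the two-phase scheme of Ghadimi and Lan (2013), with medians for validation. Run $k=\lceil\log_2(2/\delta)\rceil$ independent copies of Algorithm 2, each on $\lfloor N/(2k)\rfloor$ samples. By Markov's inequality and independence, with probability at least $1-\delta/2$ some output has squared gradient norm at most twice the bound (4.3) at that sample size.

Split the unused half of the log into $k'=\lceil8\log(2k/\delta)\rceil$ batches of size $n'=\lfloor N/(2k')\rfloor$. For each candidate $\theta$, the batch average of $(\pi_\theta/\beta)s_\theta y$ is unbiased for $\nabla V(\theta)$, with total variance at most $G^2W/n'$. By Chebyshev's inequality, its norm is within $2G\sqrt{W/n'}$ of $\|\nabla V(\theta)\|$ with probability at least $3/4$. By Hoeffding's inequality, the median of the $k'$ norms has this accuracy except with probability $e^{-k'/8}\le\delta/(2k)$.

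Select the candidate with the smallest median. With probability at least $1-\delta/2$, its gradient norm exceeds that of the best candidate by at most $4G\sqrt{W/n'}$. Since $k$ and $k'$ are $O(\log(2/\delta))$, the claim follows. ∎

### A.3 Convergence without a Context Simulator

*Proof of Theorem 4.8.* Since $TB\le N$, the second half of the log supplies all the fresh contexts, and Theorem 4.5 applies. Let $v=G\sqrt{L\Delta/N}$.

If $L\Delta/N>G^2$, then $v>G^2\ge\|\nabla V\|^2$ and the claim holds. Otherwise $L\Delta/N\le v$, and $T\ge N/(2B)$ gives

$$
\frac{2L\Delta}T\le4v+\frac{4L\Delta}N\le8v,\qquad\frac{G^2}B\le v+\frac{G^2}N.
$$

Substitute these bounds into Theorem 4.5 and use $1/N\le W\Gamma_N$. ∎

*Proof of Theorem 4.10.* For $\mu=(\pi_\theta+\pi_{\theta'})/2$ we have the identity

$$
\nabla\pi_\theta-\nabla\pi_{\theta'}=\mu\,(s_\theta-s_{\theta'})+(\pi_\theta-\pi_{\theta'})\frac{s_\theta+s_{\theta'}}2.
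$$

Moreover, $|\pi_\theta-\pi_{\theta'}|/\mu=2\tanh\big(|\log(\pi_\theta/\pi_{\theta'})|/2\big)\le G\|\theta-\theta'\|$. Therefore

$$
\|\nabla\pi_\theta-\nabla\pi_{\theta'}\|\le\bar L\|\theta-\theta'\|\,\mu. \tag{A.9}
$$

Integrating (A.9) shows that $V$ is $\bar L$-smooth. It also shows that the numerator of $\phi_t$ has norm at most $\bar L\eta\mu_t+\alpha G\pi_{\theta_{t-1}}\le3\alpha G\mu_t$. Thus $\|\phi_t\|\le1$, and the queries are admissible.

If $\bar L>G^2N$, the claim follows from $\|\nabla V\|\le G$. We may therefore assume $\alpha^{3/2}=\bar L/(G^2N)$.

Let $b_t=\mathbb E_{\mu_t}[\phi_t(f_t-r)]$. Assumption 4.3 gives $m_W(\mu_t)=0$. By (4.2), Theorem 4.1 and Jensen's inequality,

$$
\frac1N\sum_t\mathbb E\|b_t\|\le\sqrt{W\Gamma_N}.
$$

Let $E_t=g_t-\nabla V(\theta_t)$, so that $\|E_0\|\le G$. Since $3\alpha G\,\mathbb E_{\mu_t}[\phi_tr]=\nabla V(\theta_t)-(1-\alpha)\nabla V(\theta_{t-1})$, we have

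$$
E_t=(1-\alpha)E_{t-1}+3\alpha G(b_t+\zeta_t).
$$

Here $\zeta_t=\phi_t(x,a)f_t(x,a)-\mathbb E_{\mu_t}[\phi_tf_t]$, evaluated at the pair drawn in iteration $t$. These are martingale differences with $\mathbb E\|\zeta_t\|^2\le1$. Their orthogonality gives $\mathbb E\|\sum_{s\le t}(1-\alpha)^{t-s}\zeta_s\|^2\le1/\alpha$. Unrolling the recursion, we obtain

$$
\frac1N\sum_t\mathbb E\|E_t\|\le\frac G{\alpha N}+3G\sqrt{W\Gamma_N}+3G\sqrt\alpha.
$$

The normalized step satisfies

$$
V(\theta_{t+1})-V(\theta_t)\ge\eta\|\nabla V(\theta_t)\|-2\eta\|E_t\|-\bar L\eta^2/2,
$$

which also holds when $g_t=0$. Summing over $t$ and using $0\le V\le1$ gives

$$
\mathbb E\|\nabla V(\hat\theta)\|\le\frac{\bar L}{\alpha GN}+\frac{\alpha G}2+\frac{2G}{\alpha N}+6G\sqrt\alpha+6G\sqrt{W\Gamma_N}.
$$

Since $G^2\le\bar L$, the first four terms sum to at most $(1+\tfrac12+2+6)G\sqrt\alpha\le10(G\bar L/N)^{1/3}$. ∎

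### A.4 Proof of the Lower Bound

*Proof of Theorem 5.1.* Take the actions $0,1,\dots,4$ and let

$$
(c_1,c_2,c_3,c_4)(\theta)=(\cos G\theta,\ \sin G\theta,\ -\cos G\theta,\ -\sin G\theta).
$$

For $a\in\{1,\dots,4\}$, set

$$
\pi_\theta(0)=\frac12,\qquad\pi_\theta(a)=\frac{2+c_a(\theta)}{16},\qquad\beta(0)=1-\frac1W,\qquad\beta(a)=\frac1{4W}.
$$

Then $\pi_\theta\le W\beta$, $|s_\theta|\le G$ and $|\partial_\theta s_\theta|\le2G^2$ for all $\theta$.

Let $\varepsilon=\frac14\min\{1,\sqrt{W/N}\}$. In instance $b\in\{1,2\}$, rewards are Bernoulli, with mean $\frac12+\varepsilon$ for action $b$ and mean $\frac12$ for all other actions. The value is $V_b(\theta)=\frac12+\varepsilon\pi_\theta(b)$. For every $\theta$,

$$
V_1'(\theta)^2+V_2'(\theta)^2=(\varepsilon G/16)^2.
$$

So every output $\hat\theta$ lies in at least one of the events $\mathcal E_b=\{|V_b'(\hat\theta)|\ge\varepsilon G/(16\sqrt2)\}$.

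The Kullback–Leibler divergence between the two laws of the log is

$$
\frac N{4W}\,\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{2N\varepsilon^2}W\le\frac18.
$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\Pr_1(\mathcal E_1)+\Pr_2(\mathcal E_2)\ge3/4$, and one of the two probabilities is at least $3/8$. The claim follows because $64\sqrt2<100$. ∎
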